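# THE SAMPLE COMPLEXITY OF WASSERSTEIN DISTRIBUTIONALLY ROBUST MULTI-OBJECTIVE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic multi-gradient methods for Wasserstein robust multi-objective optimization find Pareto stationary points of a penalized problem, provided the penalty $\gamma$ exceeds the smoothness $L$ of the loss in the data. We study the sample cost of global Pareto optimality. Consider $m\ge2$ bounded losses whose ordinary, non-robust Rademacher complexity is at most $\sqrt{C/n}$, and a learner that samples tasks on demand and outputs a mixture of models. We show that $O((C\log m+m\log(m/\delta))\epsilon^{-2})$ samples suffice to reach any prescribed point of the robust Pareto front within $\epsilon$, with probability $1-\delta$. This holds for Wasserstein balls of any radius and general transport costs, with no smoothness or concavity, given unlimited computation. For $C\ge m$ and constant $\delta$ the bound is tight. On our hard instance, the factor $\log m$ appears only when robustness and multiple objectives are combined. For $L$-smooth losses and a quadratic penalty, we show that $\gamma=L$ is an exact threshold for the size of the mixture. If $\gamma\ge L$, polynomially many calls to an ordinary empirical risk minimizer produce a mixture of $O(\epsilon^{-2}\log(m/\delta))$ models, in any dimension. If $\gamma<L$, the number of models must be exponential in $C$ in the worst case.

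## 1 INTRODUCTION

Multi-objective optimization (MOO) trains one model for several conflicting tasks (Sener & Koltun, 2018). Distributionally robust optimization (DRO) protects a model against changes in the data distribution. Yang et al. (2026) combined the two using $f$-divergences. Anonymous (2027) replaced these by the Wasserstein distance, which allows the support of the data to move, and obtained an $\epsilon$-Pareto stationary point from $O(\epsilon^{-4})$ samples.

That guarantee differs from the motivating problem in three ways. First, stationarity is a weak requirement, since a stationary point of one objective is already Pareto stationary. Second, the Wasserstein ball is replaced by a penalty. Third, following Sinha et al. (2018), the penalty must be large enough to make the adversary's problem concave. The usual statistical analysis of Wasserstein DRO does not settle what happens without these restrictions. It relies on uniform convergence of the robust losses (Lee & Raginsky, 2018), which can fail even when the ordinary losses form a very simple class (Montasser et al., 2019).

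Two lines of work are closest to ours. For a single binary classification task, Montasser (2026) showed that bagging robust empirical risk minimizers overcomes this failure, and Hanneke & Shaeiri (2026) obtained the optimal VC rates. For many tasks without an adversary, Haghtalab et al. (2022) introduced on-demand sampling, and Zhang et al. (2024) and Peng (2024) obtained nearly optimal rates. These results cannot simply be composed. Zhang et al. reuse one sample across many adaptively chosen task weightings, and they justify the reuse by uniform convergence. We therefore ask:

*How many samples does Wasserstein-robust Pareto optimality require, and what does concavity of the adversary's problem contribute?*

Table 1: Sample complexity at constant confidence. In rows 2 and 3, $C$ stands for the VC dimension. Row 1 uses only gradients and needs no bound on $C$. The other upper bounds use global optimization over the model class.

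| Work | Tasks | Adversary | Guarantee | Samples |
|---|---|---|---|---|
| Anonymous (2027) | $m$ | penalty $\gamma>L$ | stationary | $O(\epsilon^{-4})$ |
| Zhang et al. (2024) | $m$ | none | optimal | $\tilde O((C+m)\epsilon^{-2})$ |
| Hanneke & Shaeiri (2026) | 1 | perturbation sets | optimal | $O(C\epsilon^{-2})$ |
| Theorem 4.1 | $m$ | any ball or penalty | optimal | $O((C+m)\epsilon^{-2}\log m)$ |
| Theorem 4.2, $C\ge m$ | $m$ | some ball or penalty | optimal | $\Omega(C\epsilon^{-2}\log m)$ |

Our results concern bounded losses of ordinary complexity $C$ and learners that output mixtures of models.

- We bound the sample complexity of robust Pareto optimality independently of the radius, the transport cost and the data dimension.
- We prove a matching lower bound for $C\ge m$ at constant confidence. For large $C$, our instance needs only $O(C\epsilon^{-2})$ samples with one robust task or with $m$ ordinary tasks. It needs a factor $\log m$ more with $m$ robust tasks.
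- For smooth losses and a quadratic penalty, we identify $\gamma\ge L$ as the exact condition under which small mixtures always suffice. Under it, our method needs only ordinary empirical risk minimization (ERM) and first-order attacks. A single model can fail even then.

## 2 PRELIMINARIES

### 2.1 MULTI-OBJECTIVE OPTIMIZATION

Let $\mathcal X$ be a set of models. Task $i\in[m]$ has a known loss $f_i(x,w)$ and an unknown distribution $\mathbb P_i$ on a data space $\mathcal Z$. The learner repeatedly selects a task and receives an independent sample from it.

An *ensemble* is a finitely supported distribution $\pi$ on $\mathcal X$. Its loss is $f_i(\pi,w)=\mathbb E_{x\sim\pi}f_i(x,w)$, so the adversary knows $\pi$ but not the draw from it. If the loss is convex in the prediction, averaging the members' predictions gives a deterministic predictor whose loss is no larger. Let $H_i(\pi)$ be the robust risk of task $i$, defined below.

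**Definition 2.1 ($\epsilon$-optimality).** *For a target $b\in[0,1]^m$, let $v^*=\inf_\pi\max_i(H_i(\pi)-b_i)$. An ensemble $\pi$ is $\epsilon$-optimal for $b$ if*
$$\max_i\,(H_i(\pi)-b_i)\le v^*+\epsilon. \tag{2.1}$$

If (2.1) holds, no ensemble improves on $\pi$ by more than $\epsilon$ in every objective. If some ensemble has risks at most $b$, then $H_i(\pi)\le b_i+\epsilon$ for all $i$. Hence every point of the Pareto front can be requested, and so can the risk vector of a model already in use.

### 2.2 WASSERSTEIN DISTRIBUTIONALLY ROBUST OPTIMIZATION

Let $\mathcal Z$ be Polish. Let $c:\mathcal Z^2\to[0,\infty)$ be lower semicontinuous and vanish exactly on the diagonal, and let $W_c$ be the associated optimal transport cost. Write
$$\phi_i(\pi,\gamma,w)=\sup_{z\in\mathcal Z}\{f_i(\pi,z)-\gamma c(z,w)\}.$$
The *penalized* robust risk is $H_i(\pi)=\mathbb E_{\mathbb P_i}\phi_i(\pi,\gamma,w)$ for a fixed $\gamma>0$. The robust risk over a *ball* of radius $\nu_i>0$ is
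$$H_i(\pi)=\sup_{W_c(\mathbb Q,\mathbb P_i)\le\nu_i}\mathbb E_{\mathbb Q}f_i(\pi,z)=\inf_{\gamma\ge0}\{\gamma\nu_i+\mathbb E_{\mathbb P_i}\phi_i(\pi,\gamma,w)\}. \tag{2.2}$$
The second equality holds for bounded upper semicontinuous losses (Blanchet & Murthy, 2019). For losses in $[0,1]$ we have $\phi_i\in[0,1]$, so the infimum can be restricted to $\gamma\le1/\nu_i$. As usual, we assume that approximate minimizers are selected measurably.

## 3 WASSERSTEIN ROBUST MULTI-OBJECTIVE LEARNING ALGORITHM

We treat both formulations together. A *decision* is a tuple $\theta=(\pi,\gamma_1,\dots,\gamma_m)$. For balls, $\gamma_i$ ranges over $[0,1/\nu_i]$. For the penalized problem, $\gamma_i=\gamma$ and $\nu_i=0$. The function
$$h_i(\theta,w)=\gamma_i\nu_i+\phi_i(\pi,\gamma_i,w)\in[0,2]$$
is convex in $\theta$. Throughout, $\alpha=\epsilon/22$.

**Training on a subsample.** Let $A$ be a nonempty multiset of pairs $(i,w)$, of which $n_i$ belong to task $i$. Let $\hat h_i(\theta)$ be the average of $h_i(\theta,w)$ over those $n_i$ pairs. Define
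$$\rho_A(\theta)=\min\Big\{v:\ \sum_{i:n_i>0}\frac{n_i}{|A|}\big(\hat h_i(\theta)-b_i-v\big)_+\le\alpha\Big\}. \tag{3.1}$$
This is a shortfall risk in the sense of Föllmer & Schied (2002). Unlike a weighted average, it gives no credit for tasks that are already below the level $v$. Let $\theta_A$ minimize $\rho_A$ to within $\alpha$, chosen as a function of the multiset $A$. Fix $\theta_\emptyset$ arbitrarily.

**Bagging.** For pairs $\omega_1,\dots,\omega_t$, let $\operatorname{Bag}(\omega_1,\dots,\omega_t)$ be the average of $\theta_A$ over all $2^t$ subsamples $A$. From $2n$ pairs we form
$$\bar\theta=\frac1n\sum_{t=n+1}^{2n}\operatorname{Bag}(\omega_1,\dots,\omega_{t-1}). \tag{3.2}$$
Montasser (2026) averages bagged predictors over prefixes in this way. Keeping each point with probability $1/2$ follows Hanneke & Shaeiri (2026).

**Sample reuse.** Fix an infinite sequence of independent *tickets* $(i,u)$, uniform on $[m]^2$. Each ticket carries a sample $w\sim\mathbb P_i$, which is drawn only when first needed. A vector $a\in[m]^m$ *accepts* the ticket if $u\le a_i$. For fixed $a$, the accepted pairs $(i,w)$ are i.i.d., and task $i$ has probability $a_i/|a|$, where $|a|=\sum_ia_i$.

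**Algorithm 1**

> **Init:** $n=\lceil40(C+m+\ln(1/\delta))/\alpha^2\rceil$, $T=\lceil8\ln(8m/\delta)/\alpha^2\rceil$, $\eta=\ln m/(\alpha T)$, and $\lambda_1$ uniform on $[m]$.
>
> **for** $t=1,\dots,T$ **do**
> 1. Set $a_{t,i}=\lceil m\lambda_{t,i}\rceil$ for every $i$.
> 2. Apply (3.2) to the first $2n$ pairs accepted by $a_t$. Call the result $\theta_t$ and its ensemble $\pi_t$.
> 3. For every $i$, draw a fresh $w_{t,i}\sim\mathbb P_i$ and set $Y_{t,i}=h_i(\theta_t,w_{t,i})$.
> 4. Update $\lambda_{t+1,i}\propto\lambda_{t,i}\exp(\eta(Y_{t,i}-b_i))$.
>
> **Output:** $\frac1T\sum_t\pi_t$.

## 4 SAMPLE COMPLEXITY ANALYSIS

We state the assumptions and then the results. Complete proofs are in Appendices A–D.

**Assumption 1 (Bounded losses).** *Each $f_i(x,\cdot)$ is upper semicontinuous with values in $[0,1]$.*

**Assumption 2 (Ordinary complexity).** *There is $C\ge1$ such that, for all $t$ and all pairs $(i_1,z_1),\dots,(i_t,z_t)$,*
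$$\mathbb E\sup_{x\in\mathcal X}\sum_{j=1}^t\sigma_jf_{i_j}(x,z_j)\le\sqrt{Ct},$$
*where the $\sigma_j$ are independent uniform signs.*

This assumption does not involve the adversary. By the standard chaining bound, it holds with $C=O(d)$ for binary losses of VC dimension $d$.

**Theorem 4.1 (Upper bound).** *Suppose that Assumptions 1–2 hold. Let $m\ge2$ and $\epsilon,\delta\in(0,1/2)$, and fix any target, any cost as in Section 2.2, and any radii or penalty. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-optimal ensemble and uses*
$$O\Big(\frac{C\log m+m\log(m/\delta)}{\epsilon^2}\Big) \tag{4.1}$$
*samples. The implied constant is absolute.*

Duplicating a task gives the bound $O((C+\log(1/\delta))\epsilon^{-2})$ for $m=1$. Taking $c(z,w)=\mathbf 1[z\ne w]$ and $\gamma=1$ removes the adversary. In that case (4.1) is the bound asked for in Problem 1 of Awasthi et al. (2023), which Zhang et al. (2024) proved up to polylogarithmic factors.

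*Proof sketch.* First, we attack each leave-one-out bag at its omitted point. These attacks do not depend on the random subsample, so only the ordinary complexity enters the leave-one-out error. Second, martingale concentration makes this bound hold for all $e^{O(m)}$ subsets of tasks and rounded weight vectors. Each $\theta_t$ therefore has a small weighted *positive part* of excess risk. Third, this one-sided property and a potential argument give $\sum_i\max_t\lambda_{t,i}=O(\log m)$. That sum controls the number of samples drawn.

**Theorem 4.2 (Lower bound and separation).** *There is an absolute $\epsilon_0>0$ with the following property. For $C\ge m\ge2$ and $\epsilon\le\epsilon_0$, there are a finite metric space $(\mathcal Z,c)$ and losses satisfying Assumptions 1–2 such that, for the target $b=0$:*

*(a) For a suitable penalty, and also for a suitable radius, every learner that outputs an $\epsilon$-optimal ensemble with probability $1/2$ for all $\mathbb P_1,\dots,\mathbb P_m$ needs a budget of $\Omega(C\epsilon^{-2}\log m)$ samples.*

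*(b) Without an adversary, $O(C\epsilon^{-2}+m\log m)$ samples give an $\epsilon$-optimal ensemble with probability $2/3$, for all $\mathbb P_1,\dots,\mathbb P_m$.*

Thus the minimax sample complexity is $\Theta(C\epsilon^{-2}\log m)$ for $C\ge m$ and constant confidence. The hard losses are binary losses scaled by a multiple of $\epsilon$. For unscaled binary losses, the proof gives the separation at accuracy $1/5$.

We now turn to the penalized setting of Sinha et al. (2018) and Anonymous (2027).

**Assumption 3 (Smoothness in the data).** *The risks are penalized, $\mathcal Z=\mathbb R^q$, $c(z,w)=\frac12\|z-w\|^2$, and each $f_i(x,\cdot)$ has an $L$-Lipschitz gradient.*

An *ordinary ERM oracle* takes finitely many pairs $(i_j,z_j)$ with probability weights. It deterministically returns a model that minimizes the weighted average of $f_{i_j}(x,z_j)$ to within $\epsilon/44$.

**Theorem 4.3 (At or above the threshold).** *In the setting of Theorem 4.1, suppose also that Assumption 3 holds with $\gamma\ge L$. The same guarantee is then achieved by an ensemble of $O(\epsilon^{-2}\log(m/\delta))$ models. The learner makes $\operatorname{poly}(C,m,1/\epsilon,\log(1/\delta))$ calls to an ordinary ERM oracle and evaluations of $f_i$ and $\nabla_wf_i$. These counts do not depend on $q$, $L$ or $\gamma$.*

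During training, each oracle call is followed by just one ascent step per training point.

**Theorem 4.4 (The threshold is exact).** *Let $m=1$, and fix $L,\gamma>0$ and positive integers $N,k$. In each case below there are a dimension $q$, a finite set $\mathcal X$ and a loss satisfying Assumptions 1–3 with the stated $C$ and the following property. For every learner that uses $N$ samples and outputs an ensemble $\pi$ of at most $k$ models, there is a distribution on which a single model is optimal and $\Delta=\mathbb EH_1(\pi)-\inf H_1$ satisfies:*

*(a) if $\gamma<L$, with $C=6\ln(3k)$, then $\Delta=\Omega(1-\gamma/L)$;*

*(b) if $\gamma\ge L$, with $C=1$, then $\Delta=\Omega\big(\min\{k^{-1/2},\,L/((\gamma-L)k)\}\big)$.*

Below the threshold, accuracy better than a constant multiple of $1-\gamma/L$ therefore requires $e^{\Omega(C)}$ models, whatever dimension-independent sample budget is allowed. Part (b) shows that a single model can fail at every penalty. Its rate in $k$ is matched by Lemma C.1. The construction is a smooth Euclidean counterpart of the obstructions of Montasser et al. (2019) and Montasser (2026).

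## 5 CONCLUSION

For bounded losses, the ordinary complexity of the model class controls the sample cost of Wasserstein-robust Pareto optimality. When $C\ge m$, handling $m$ robust tasks costs a factor $\Theta(\log m)$ in the worst case. Concavity of the adversary's problem is not needed for this rate. Its role is to keep the ensemble small and to permit a reduction to ordinary training. Our algorithms rely on global optimization over the model class, so they do not improve gradient complexity bounds for stationarity. We leave open whether the factor $\log m$ is necessary under Assumption 3 with $\gamma\ge L$.

## A PROOF OF THEOREM 4.1

Define the excess risk $e_i(\theta)=\mathbb E_{\mathbb P_i}h_i(\theta,w)-b_i-v^*$. Each $e_i$ is convex, and by Section 2.2,
$$\inf_\theta\max_ie_i(\theta)=0,\qquad H_i(\pi)-b_i-v^*\le e_i(\theta). \tag{A.1}$$
For $S\subseteq[m]$ and $\omega=(i,w)$, put
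$$g_S(\theta,\omega)=\mathbf 1[i\in S]\,(h_i(\theta,w)-b_i-v^*).$$
Since $b_i+v^*\in[0,2]$, we have $|g_S|\le2$.

### A.1 LEAVE-ONE-OUT ERROR

**Lemma A.1.** *Fix $S$ and $\omega_1,\dots,\omega_t$. Let $\theta^{-j}$ be the bag of all pairs except $\omega_j$, and let $A$ be a uniformly random subset of $[t]$. Then*
$$\sum_{j=1}^tg_S(\theta^{-j},\omega_j)\le2\,\mathbb E_A\sum_{j\in A}g_S(\theta_A,\omega_j)+2\sqrt{Ct}+6\sqrt{mt}.$$

*Proof.* Write $\omega_j=(i_j,w_j)$ and fix $\kappa>0$. Choose $z_j$ within $\kappa$ of attaining the supremum in $h_{i_j}(\theta^{-j},w_j)$, and put $c_j=c(z_j,w_j)$. These choices do not depend on $A$. Define
$$u_j(\theta)=\mathbf 1[i_j\in S]\big(f_{i_j}(\pi,z_j)+\gamma_{i_j}\nu_{i_j}-\min\{\gamma_{i_j}c_j,1\}-b_{i_j}-v^*\big).$$
The function $u_j$ is convex, and $u_j(\theta^{-j})\ge g_S(\theta^{-j},\omega_j)-\kappa$. Also $u_j(\theta)\le g_S(\theta,\omega_j)$ for every $\theta$. This is immediate if $\gamma_{i_j}c_j\le1$, and otherwise it follows from $f_{i_j}-1\le0\le\phi_{i_j}$.

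Let $\sigma_j=\mathbf 1[j\notin A]-\mathbf 1[j\in A]$. Since $\theta^{-j}=\mathbb E[\theta_A\mid j\notin A]$, Jensen's inequality gives
$$g_S(\theta^{-j},\omega_j)-\kappa\le2\,\mathbb E\big[\mathbf 1[j\notin A]\,u_j(\theta_A)\big]\le2\,\mathbb E\big[\mathbf 1[j\in A]\,g_S(\theta_A,\omega_j)\big]+2\,\mathbb E[\sigma_ju_j(\theta_A)].$$

We sum over $j$ and bound $\mathbb E\sup_\theta\sum_j\sigma_ju_j(\theta)$ term by term. The constants contribute zero. The loss terms contribute at most $\sqrt{Ct}$, because their supremum over ensembles equals their supremum over models. Suppose that task $i$ has $t_i$ pairs. Its terms $\gamma_i\nu_i\in[0,1]$ contribute at most $\sqrt{t_i}$. When its pairs are sorted by decreasing $c_j$, the vector $(\min\{\gamma_ic_j,1\})_j$ is a convex combination of indicators of initial segments. By Doob's $L^2$ inequality, these terms contribute at most $2\sqrt{t_i}$. Finally, use $\sum_i\sqrt{t_i}\le\sqrt{mt}$ and let $\kappa\to0$. ∎

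### A.2 A ONE-SIDED GUARANTEE

The forward and backward martingales in the next proof follow Aden-Ali et al. (2023).

**Lemma A.2.** *Let $\omega_1,\dots,\omega_{2n}$ be i.i.d., where task $i$ has probability $p_i$ and its data follow $\mathbb P_i$. With probability at least $1-3\cdot2^me^{-\alpha^2n/8}$, the decision (3.2) satisfies $\sum_ip_i\,(e_i(\bar\theta))_+\le7\alpha$.*

*Proof.* We first bound the training term of Lemma A.1. Fix $\theta^*$ with $\max_ie_i(\theta^*)\le\alpha$. For a subsample $A$, put
$$\xi_i=\hat h_i(\theta^*)-\mathbb E_{\mathbb P_i}h_i(\theta^*,w),\qquad\chi_A=\sum_{i:n_i>0}n_i\xi_i^2.$$
Let $A$ be nonempty. The inequality $(\xi-s)_+\le\xi^2/(4s)$, with $s=\chi_A/(4\alpha|A|)$, shows that $\rho_A(\theta^*)\le v^*+\alpha+s$. This also holds when $\chi_A=0$. Hence $\rho_A(\theta_A)\le v^*+2\alpha+s$. The sum in (3.1) is nonincreasing and 1-Lipschitz in $v$, so
$$\sum_{j\in A}g_S(\theta_A,\omega_j)\le\sum_in_i(\hat h_i(\theta_A)-b_i-v^*)_+\le3\alpha|A|+\frac{\chi_A}{4\alpha}.$$
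Let $X_t$ be the average of $\chi_A$ over $A\subseteq[t]$. Since $(2\sqrt C+6\sqrt m)^2\le40(C+m)\le\alpha^2n$, Lemma A.1 applied to the first $t\ge n$ pairs gives
$$\frac1t\sum_{j=1}^tg_S(\theta^{-j},\omega_j)\le4\alpha+\frac{X_t}{2\alpha n}. \tag{A.2}$$

For fixed $A$ and fixed task indices, the variables $\sqrt{n_i}\,\xi_i$ are independent and 1-sub-Gaussian. Thus $\mathbb Ee^{\chi_A/4}\le2^{m/2}$. By Jensen's inequality, the same bound holds for $\bar X=\frac1n\sum_{t=n+1}^{2n}X_t$ in place of $\chi_A$. So $\bar X\le2\alpha^2n$ except with probability $2^{m/2}e^{-\alpha^2n/2}$. On that event, the right side of (A.2) averages to at most $5\alpha$.

Now fix $S$. For $n<t\le2n$, put $\theta^{(t)}=\operatorname{Bag}(\omega_1,\dots,\omega_{t-1})$ and $\ell_t=g_S(\theta^{(t)},\omega_t)$. Then
$$\mathbb E[\ell_t\mid\omega_1,\dots,\omega_{t-1}]=\sum_{i\in S}p_ie_i(\theta^{(t)}).$$
Let $\mathcal G_t$ be generated by the multiset $\{\omega_1,\dots,\omega_t\}$ and the sequence $\omega_{t+1},\dots,\omega_{2n}$. These $\sigma$-fields increase as $t$ decreases, and $\ell_t$ is $\mathcal G_{t-1}$-measurable. By exchangeability, $\mathbb E[\ell_t\mid\mathcal G_t]$ is the left side of (A.2).

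Apply the Azuma–Hoeffding inequality once in each direction of time. Except with probability $2e^{-\alpha^2n/8}$,
$$\frac1n\sum_t\sum_{i\in S}p_ie_i(\theta^{(t)})\le\frac1n\sum_t\ell_t+\alpha\le\frac1n\sum_t\mathbb E[\ell_t\mid\mathcal G_t]+2\alpha.$$
By convexity, $\sum_{i\in S}p_ie_i(\bar\theta)\le7\alpha$. Take a union bound over $S$, and then choose $S=\{i:e_i(\bar\theta)>0\}$. ∎

### A.3 THE TRAJECTORY OF THE WEIGHTS

Zhang et al. (2024) identified $\sum_i\max_t\lambda_{t,i}$ as the quantity that governs sample reuse, and bounded it polylogarithmically. One-sided responses give a single logarithm. Our potential is of the kind used in pathwise proofs of Doob's inequalities (Acciaio et al., 2013).

**Lemma A.3.** *Let $y_t\in[-2,2]^m$ have conditional mean $r_t$ given the past. Let $\lambda_{t+1,i}\propto\lambda_{t,i}e^{\eta y_{t,i}}$, with the parameters of Algorithm 1. Suppose that almost surely*
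$$\sum_i\lambda_{t,i}(r_{t,i})_+\le15\alpha\ \text{ for all }t,\qquad\max_i\sum_{t=1}^Tr_{t,i}\ge-\alpha T.$$
*Then, with probability at least $1-\delta/4$,*
$$\max_i\frac1T\sum_tr_{t,i}\le19\alpha,\qquad\sum_i\max_{t\le T}\lambda_{t,i}\le2+82\ln m.$$

*Proof.* Write $\bar y_t=\langle\lambda_t,y_t\rangle$ and $\bar r_t=\langle\lambda_t,r_t\rangle\le15\alpha$. Since $\eta\le\alpha/8$, the regret bound for exponential weights (Cesa-Bianchi & Lugosi, 2006) gives
$$\max_i\sum_ty_{t,i}-\sum_t\bar y_t\le\frac{\ln m}\eta+2\eta T\le2\alpha T.$$
Apply Azuma–Hoeffding with deviation $\alpha T$ to each coordinate and to $\bar y_t$. Outside $m+1$ events, each of probability at most $e^{-\alpha^2T/8}$,
$$\max_i\sum_tr_{t,i}\le\sum_t\bar r_t+4\alpha T.$$
This proves the first claim. It also gives $-\sum_t\bar r_t\le5\alpha T$.

For the second claim, define
$$M_{t,i}=\max_{s\le t}\lambda_{s,i},\qquad\kappa_{t,i}=\frac{\lambda_{t,i}^2}{M_{t,i}}\le\lambda_{t,i},\qquad U_t=\sum_i(M_{t,i}+\kappa_{t,i}).$$
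Then $U_1=2$. The $i$-th term of $U_{t+1}$ is at most $M_{t,i}+\lambda_{t+1,i}^2/M_{t,i}$. This is an equality if the maximum is unchanged. Otherwise the term equals $2\lambda_{t+1,i}$, and the bound is the AM–GM inequality.

Jensen's inequality gives $\lambda_{t+1,i}/\lambda_{t,i}\le e^{\eta(y_{t,i}-\bar y_t)}$. Using $e^s\le1+s+s^2$ for $|s|\le1$, we obtain
$$U_{t+1}-U_t\le2\eta D_t+64\eta^2,\qquad D_t=\sum_i\kappa_{t,i}(y_{t,i}-\bar y_t).$$
The conditional mean of $D_t$ is
$$\sum_i\kappa_{t,i}r_{t,i}-\bar r_t\sum_i\kappa_{t,i}\le15\alpha+(15\alpha-\bar r_t).$$
Since $|D_t|\le4$, we have $\sum_tD_t\le(30+5+2)\alpha T$ outside one more event of probability $e^{-\alpha^2T/8}$. Therefore
$$\sum_iM_{T,i}\le U_{T+1}\le2+74\eta\alpha T+64\eta^2T\le2+82\ln m.$$
The total failure probability is at most $(m+2)\delta/(8m)\le\delta/4$. ∎

### A.4 COMPLETING THE PROOF

Each $a_t$ lies in $\mathcal A=\{a\in[m]^m:|a|\le2m\}$, which has at most $4^m$ elements. Consider three events, all determined by the tickets and their samples.

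1. The conclusion of Lemma A.2 holds for the first $2n$ pairs accepted by each $a\in\mathcal A$.
2. Each $a\in\mathcal A$ accepts at least $2n$ of the first $4nm$ tickets.
3. Each $a\in[m]^m$ accepts at most $8n|a|/m$ of the first $4nm$ tickets.

The number of these tickets accepted by $a$ is binomial with mean $4n|a|/m\ge4n$. By Chernoff's bounds, event 2 fails with probability at most $4^me^{-n/2}$. At most $2^s$ vectors have $|a|=s$, so event 3 fails with probability at most $\sum_{s\ge m}2^se^{-4ns/(3m)}\le2e^{-n}$. The total failure probability of the three events is at most $6\cdot8^me^{-\alpha^2n/8}\le\delta/4$.

Condition on tickets and samples for which all three hold. Put $y_{t,i}=Y_{t,i}-b_i-v^*$. The shift by $v^*$ does not change the weights. We will use only that $Y_{t,i}\in[0,2]$ and that the conditional mean $r_{t,i}$ of $y_{t,i}$ satisfies
$$|r_{t,i}-e_i(\theta_t)|\le\alpha. \tag{A.3}$$
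In Algorithm 1 this difference is zero.

Since $\lambda_{t,i}\le2a_{t,i}/|a_t|$, event 1 gives $\sum_i\lambda_{t,i}(r_{t,i})_+\le15\alpha$. Convexity and (A.1) give $\max_i\sum_te_i(\theta_t)\ge0$. Lemma A.3 therefore applies. By its first conclusion, (A.1) and (A.3), the output is $20\alpha$-optimal.

Let $\bar a_i=\max_ta_{t,i}$. The second conclusion gives $|\bar a|\le m(3+82\ln m)$. Every ticket used is among the first $4nm$ and is accepted by $\bar a$. The total number of samples is thus at most $8n(3+82\ln m)+mT$, which is (4.1). ∎

## B PROOF OF THEOREM 4.2

We construct a binary loss with an integer parameter $d\ge m$ and rescale it at the end. The tasks form a hidden hierarchy, concealed by linear secret sharing (Blakley, 1979).

**Construction.** Let $K=1+\lfloor\log_8m\rfloor$, $E=\mathbb F_{16}^{2d}$ and $\mathcal X=E^K$. An *equation* is a pair $(u,y)\in E\times\mathbb F_{16}$, and $\xi\in E$ satisfies it if $u\cdot\xi=y$. There are two kinds of data points.

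- A *clean* point is a list of equations $w=(A_1,\dots,A_{K-1},B)$.
- An *attacked* point is a pair $(p,w)$, where $w$ is clean and the *path* $p\in E^{K-1}$ is such that $p_l$ satisfies $A_l$ for each $l$.

Let $A_K$ denote the unsatisfiable equation $(0,1)$. All tasks share one loss $f$, which is zero at clean points. At $(p,w)$, let $l$ be the first index with $x_l\ne p_l$, or $l=K$ if there is none. The loss is 1 if $x_l$ violates both $A_l$ and $B$, and 0 otherwise.

The distance between $w$ and $(p,w)$ is 1. All other distinct points are at distance 2. Take $\gamma=1/2$. For clean $w$, we then have
$$\phi(\pi,\gamma,w)=\max\{0,\ \max_pf(\pi,(p,w))-1/2\}.$$

**Complexity.** Given $t$ points, let $V$ be the set of prefixes of their paths, including the empty prefix. Then $|V|\le tK$. The losses of $x$ at these points are determined by its longest prefix in $V$ and its next coordinate. So there are at most $tK2^{8d}$ loss patterns. This is less than $2^t$ at $t=12d$. The VC dimension is therefore below $12d$, and Assumption 2 holds with constant $c_0d$ for an absolute $c_0$.

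**Hard distributions.** Draw $x^*$ uniformly from $\mathcal X$. Let $I_1=[m]$, and for $2\le l\le K$ let $I_l$ be a uniform subset of $I_{l-1}$ of size $8^{K-l}$. The *level* of task $i$ is the largest $j$ with $i\in I_j$. An equation is *planted with* $\xi$ if $u$ is uniform and $y=u\cdot\xi$. A sample from a task of level $j$ is a clean point with independent equations, in which:

- $A_l$ is planted with $x_l^*$ for $l<j$;
- $B$ is planted with $x_j^*$;
- the remaining equations are uniform.

With probability at least $15/16$, $x_j^*$ violates $A_j$. In that case, the index $l$ that determines the loss of $x^*$ is at most $j$ for every admissible path. If $l<j$, then $x_l^*$ satisfies $A_l$. If $l=j$, it satisfies $B$. Hence $H_i(x^*)\le1/32$ for every $i$.

Next take $i\in I_K$ and attack with the path $(x_1^*,\dots,x_{K-1}^*)$. Suppose that no coordinate of $x$ equals $x_K^*$. The coordinate that determines its loss then satisfies each of the two relevant equations with probability at most $1/16$. Let $\beta$ be the $\pi$-mass of models that have some coordinate equal to $x_K^*$. It follows that
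$$H_i(\pi)\ge\tfrac78(1-\beta)-\tfrac12.$$
If $\beta\le1/7$, then $\pi$ has excess at least $7/32>1/5$.

The same gap holds for balls of radius 1. There (2.2) with $\gamma=1/2$ gives $H_i(x^*)\le17/32$, and the same attack gives $H_i(\pi)\ge3/4$.

**The levels must be discovered in order.** Consider a learner that makes at most $Kd/2$ queries. After it stops, continue querying the tasks cyclically. Let $\tau_l$ be the time of the $d$-th query to $I_l$. For $l<K$, let $Q_l$ be the number of queries to $I_{l+1}$ up to time $\tau_l$. Put $\kappa=K16^{-d}\le1/128$.

Fix $l<K$, and condition on $I_1,\dots,I_l$ and $x_1^*,\dots,x_{l-1}^*$. Up to time $\tau_l$, each secret $x_j^*$ with $j\ge l$ is planted in at most $d$ equations. The right side of such an equation is uniform and independent of the past, unless its vector $u$ lies in the span of the earlier vectors for that secret. For one secret, this exception has probability at most $\sum_{s<d}16^{s-2d}\le16^{-d}$.

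So, except with probability $\kappa$, the run up to $\tau_l$ can be coupled to a run in which all these equations are uniform. In the latter run the tasks in $I_l$ are identical, and the queries are independent of $I_{l+1}$. Therefore $\mathbb EQ_l\le d/8+\kappa d$.

We have $\tau_1=d$ and $\tau_{l+1}\ge\tau_l+d-Q_l$. Markov's inequality gives
$$\Pr(\tau_K\le Kd/2)\le\Pr\Big(\sum_{l<K}Q_l\ge Kd/2\Big)\le\tfrac14+2\kappa.$$
Suppose that the learner makes fewer than $d$ queries to $I_K$. Given its view, the sets and the other secrets, $x_K^*$ is uniform on an affine space with at least $16^d$ points. The conditional mean of $\beta$ is then at most $\kappa$. Overall,
$$\Pr(\beta>1/7)\le\tfrac14+9\kappa<\tfrac13.$$
Hence, on some instance, the learner is $1/5$-optimal with probability below $1/3$.

**Without an adversary.** Let the $\mathbb P_i$ be arbitrary. Call a prefix *heavy* if, for some task, the path of a sample begins with it with probability at least $1/50$. There are at most $50mK$ heavy prefixes. Draw $s=\lceil50\ln(300mK)\rceil$ samples per task. Let $V$ be the set of observed prefixes together with the empty one. With probability at least $5/6$, it contains every heavy prefix.

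Given $x$, keep its longest prefix in $V$ and the next coordinate, and set all later coordinates to zero. This changes the loss only at points whose paths begin with one particular prefix outside $V$. Each risk therefore changes by at most $1/50$. The resulting models form a set $\mathcal X'$ with $\log|\mathcal X'|=O(d)$.

For a finite set of models, Haghtalab et al. (2022) find an $\epsilon'$-optimal mixed strategy against $m$ tasks with probability $1-\delta'$, using $O((\log|\mathcal X'|+m\log(m/\delta'))/\epsilon'^2)$ samples. Take $\epsilon'=1/10$ and $\delta'=1/6$. Then $O(d+m\log m)$ samples give a $1/5$-optimal ensemble with probability $2/3$.

**Rescaling.** Multiply $f$ and $\gamma$ by $5\epsilon$, leaving the radius unchanged, and take $d=\lfloor C/(25c_0\epsilon^2)\rfloor$. For small $\epsilon_0$ we have $d\ge m$, and Assumptions 1–2 hold. Since $Kd/2=\Omega(C\epsilon^{-2}\log m)$, both parts follow. ∎

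## C PROOF OF THEOREM 4.3

A nonnegative $L$-smooth function satisfies $\|\nabla f\|^2\le2Lf$, so $\|\nabla_wf_i\|\le\sqrt{2L}$. Every inner objective is concave and $2\gamma$-smooth. Its maximizers lie within $R=\sqrt{2/\gamma}$ of $w$.

**Lemma C.1.** *Let $\hat\pi$ be the empirical distribution of $k$ independent draws from $\pi$. For all $i$ and $w$,*
$$0\le\mathbb E\phi_i(\hat\pi,\gamma,w)-\phi_i(\pi,\gamma,w)\le\min\Big\{\frac4{\sqrt k},\frac L{(\gamma-L)k}\Big\}.$$

*Proof.* The first inequality is Jensen's. For the second, let $z^*$ maximize the inner objective of $\pi$. At $z^*$, the inner objective of $\hat\pi$ has expected value $\phi_i(\pi,\gamma,w)$. Its gradient there is $g=\nabla_wf_i(\hat\pi,z^*)-\nabla_wf_i(\pi,z^*)$, and $\mathbb E\|g\|^2\le2L/k$. By concavity, its maximum exceeds its value at $z^*$ by at most $2R\|g\|$. If $\gamma>L$, strong concavity also bounds the difference by $\|g\|^2/(2(\gamma-L))$. Take expectations. ∎

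**Computing $\theta_A$.** We use the oracle-based scheme of Ben-Tal et al. (2015). Sort $A$ in a fixed order, discard absent tasks, and put $p_i=n_i/|A|\ge1/(2n)$. For a vector $u$, define $\rho(u)=\min\{v:\sum_ip_i(u_i-v)_+\le\alpha\}$. Then
$$\rho(u)=\max_\beta\{\langle\beta,u\rangle-\psi(\beta)\},\qquad\psi(\beta)=\alpha\max_i\beta_i/p_i, \tag{C.1}$$
where $\beta$ ranges over probability vectors. Indeed, at $v=\rho(u)$ we have $\langle\beta,u\rangle-v\le\sum_i\beta_i(u_i-v)_+\le\psi(\beta)$. Equality holds when $\beta$ is $p$ conditioned on $\{i:u_i>v\}$.

Start with $z_j=w_j$ and any $\beta_1$. For $s=1,\dots,J$, where $J=64n^2$, do the following.

1. Call the oracle on the pairs $(i_j,z_j)$ with weights $\beta_{s,i_j}/n_{i_j}$. Let $x_s$ be its answer.
2. Let $u_{s,i}$ be the average of $f_i(x_s,z_j)-\frac\gamma2\|z_j-w_j\|^2-b_i$ over the pairs of task $i$.
3. Move each $z_j$ by one ascent step on its term, projected onto the ball of radius $R$ around $w_j$.
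4. Move $\beta_s$ by one projected supergradient step on $\langle\beta,u_s\rangle-\psi(\beta)$.

For concave $G$-Lipschitz payoffs and comparators within distance $D$ of the starting point, projected online ascent with step $D/(G\sqrt J)$ has regret at most $DG\sqrt J$ (Zinkevich, 2003). For $z_j$ we have $D=R$ and $G=2\sqrt{2\gamma}$, so the regret is at most $4\sqrt J$. For $\beta$ it is at most $\sqrt2(2\sqrt m+2\alpha n)\sqrt J$.

Let $\theta_A$ have the uniform ensemble on $x_1,\dots,x_J$. The first regret bound gives
$$\hat h_i(\theta_A)-b_i\le\frac1J\sum_su_{s,i}+\frac4{\sqrt J}.$$
For every $\theta$, the oracle's guarantee and (C.1) give
$$\langle\beta_s,u_s\rangle-\psi(\beta_s)\le\langle\beta_s,\hat h(\theta)-b\rangle-\psi(\beta_s)+\frac\alpha2\le\rho_A(\theta)+\frac\alpha2.$$
Combining these with (C.1) and the second regret bound, we get
$$\rho_A(\theta_A)\le\inf_\theta\rho_A(\theta)+\frac\alpha2+\frac{4+\sqrt2(2\sqrt m+2\alpha n)}{8n}\le\inf_\theta\rho_A(\theta)+\alpha.$$

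**Computing $Y_{t,i}$.** We never enumerate $\pi_t$. To draw one member, pick a prefix length in (3.2), a subsample $A$ and an index $s$ uniformly, and compute $x_s$. Draw $\lceil16/\alpha^2\rceil$ members in this way. Run $\lceil2/\alpha\rceil$ steps of gradient ascent on their inner objective, from $w_{t,i}$ and with step $1/(2\gamma)$. Let $Y_{t,i}\in[0,1]$ be the value reached.

After $N$ steps the optimization error is at most $\gamma R^2/N=2/N$, so $Y_{t,i}$ is at most $\alpha$ below the maximum. By Lemma C.1, sampling raises the expected maximum by an amount between $0$ and $\alpha$. Hence (A.3) holds, and Appendix A.4 applies. With probability at least $1-\delta/2$, the ensemble $\bar\pi=\frac1T\sum_t\pi_t$ is $20\alpha$-optimal and (4.1) holds.

**Output.** Return the empirical distribution $\hat\pi$ of $k=\lceil16\ln(8m/\delta)/\alpha^2\rceil$ draws from $\bar\pi$. Lemma C.1 gives $\mathbb EH_i(\hat\pi)\le H_i(\bar\pi)+\alpha$. Changing one draw changes $H_i(\hat\pi)$ by at most $1/k$. By McDiarmid's inequality, $H_i(\hat\pi)\le H_i(\bar\pi)+2\alpha$ for all $i$, except with probability $\delta/8$. The output is therefore $22\alpha=\epsilon$-optimal.

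The number of oracle calls is $O(Tn^2\alpha^{-2})$. The number of loss and gradient evaluations is also polynomial in $T$, $n$, $m$ and $1/\alpha$. ∎

## D PROOF OF THEOREM 4.4

Rescale the data so that $L=1$. Let $\mathcal X=\{0,1\}^{2N}$. Choose centers $o_{j,s}\in\mathbb R^q$, for $j\in[2N]$ and $s\in\{0,1\}$, at mutual distances at least $2+\sqrt{2/\gamma}$. Define
$$\beta(r)=\begin{cases}r^2/2,&r\le1/4,\\[2pt]1/16-(1/2-r)_+^2/2,&r\ge1/4.\end{cases}$$
The function $\beta(\|u\|)$ is 1-smooth, is at most $\|u\|^2/2$, and is constant for $\|u\|\ge1/2$. Put $\gamma'=\min\{\gamma,1\}$. For $\|u\|\le1$, set
$$f(x,o_{j,s}+u)=\tfrac12+\gamma'\beta(\|u\|)+\mathbf 1[x_j\ne s]\,\psi_x(u).$$
Elsewhere set $f=\frac12+\gamma'/16$. The functions $\psi_x$ are chosen below. They are smooth, vanish at $0$ and for $\|u\|\ge3/4$, and satisfy $|\psi_x|\le1/4$. Thus $f\in[0,1]$. We also fix a smooth $\zeta:[0,\infty)\to[0,1]$ that equals 1 on $[0,1/2]$ and 0 on $[3/4,\infty)$.

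Draw $x^*$ uniformly, and let $\mathbb P$ be uniform on the centers $o_{j,x_j^*}$. Every ensemble has loss $1/2$ at the centers. No perturbation gains against $x^*$, because $\gamma'\beta(r)\le\gamma r^2/2$ and reaching another unit ball costs more than 1. Hence $H_1(x^*)=\inf H_1=1/2$.

For the learner's output $\pi$, let $\mu_j=\pi\{x:x_j\ne x_j^*\}$. At least half of the indices $j$ are unseen, and their bits $x_j^*$ are uniform given the learner's view. Therefore
$$\mathbb E\,\frac1{2N}\sum_j\mu_j\ge\frac14. \tag{D.1}$$

**(a) The case $\gamma<1$.** Index the coordinates of $\mathbb R^q$ by the nonempty sets $B\subseteq\mathcal X$ with $|B|\le k$, and write $e_B$ for the unit vectors. Let
$$\psi_x(u)=c_1(1-\gamma)\sum_{B\ni x}\zeta(8\|u-e_B/4\|).$$
The bumps have disjoint supports. For a small absolute constant $c_1>0$, $\psi_x$ is $(1-\gamma)$-smooth, so $f$ is 1-smooth.

To check Assumption 2, consider $t$ data points. Let $v_{l,x}$ be the last term of $f$ at the $l$-th point. The other terms do not depend on $x$ and contribute zero. For each $l$, at most $k$ of the $v_{l,x}$ are nonzero. Thus $s_x^2=\sum_lv_{l,x}^2$ satisfies $s_x^2\le t$ and $\sum_xs_x^2\le kt$. Khintchine's inequality with $p=2\ln(3k)$ gives
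$$\mathbb E\max_x\sum_l\sigma_lv_{l,x}\le\sqrt p\,\Big(\sum_xs_x^p\Big)^{1/p}\le k^{1/p}\sqrt{pt}\le\sqrt{6t\ln(3k)}.$$

At $o_{j,x_j^*}$, attack with $u=e_B/4$, where $B$ is the support of $\pi$. The term $\gamma\beta(1/4)$ cancels the transport penalty exactly, so the gain is $c_1(1-\gamma)\mu_j$. By (D.1), the expected excess is at least $c_1(1-\gamma)/4$.

**(b) The case $\gamma\ge1$.** Index the coordinates by $\mathcal X$, and let $\psi_x(u)=c_2u_x\zeta(\|u\|)$. For a small absolute constant $c_2>0$, this function is 1-smooth. It is linear on $\|u\|\le1/2$, and $\beta(\|u\|)$ is constant outside that ball. So $f$ is 1-smooth. Since $\sum_x\psi_x(u)^2\le1$, the vectors $v_l=(v_{l,x})_x$ satisfy
$$\mathbb E\max_x\sum_l\sigma_lv_{l,x}\le\mathbb E\Big\|\sum_l\sigma_lv_l\Big\|\le\sqrt t.$$

At $o_{j,x_j^*}$, consider the vector $g=(\pi(x)\mathbf 1[x_j\ne x_j^*])_x$. It has at most $k$ nonzero entries, so $\|g\|\ge\mu_j/\sqrt k$. Moving a distance $r\le1/4$ along $g$, or staying put if $g=0$, gains at least $c_2r\mu_j/\sqrt k-(\gamma-1)r^2/2$. By (D.1), the expected excess is at least
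$$\frac{c_2r}{4\sqrt k}-\frac{(\gamma-1)r^2}2.$$
Choose $r=\min\{1/4,\ c_2/(4(\gamma-1)\sqrt k)\}$. The excess is then at least $c_2r/(8\sqrt k)$, which is the claimed rate.

In both cases the bound holds on average over $x^*$, and hence for some $x^*$. ∎
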